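# Uncertainty in Routing Networks: The Exact Price of Anarchy for Every Distribution of Multiplicative Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonatomic routing games in which each edge cost is a congestion term plus a constant, and each user multiplies the congestion term by a personal uncertainty level. Sekar, Zheng, Ratliff and Zhang bounded the price of anarchy in terms of the smallest and largest level. We determine it exactly as a function of the whole distribution of levels, for every class of congestion functions closed under rescaling. When all commodities share one distribution, the worst case is approached on acyclic single-commodity networks. For costs $az^d+b$, our bound is strictly smaller than the earlier one whenever the levels differ, and it can be finite when they are unbounded. For the same costs and one commodity, we also show that every heterogeneous population is worse off than a perfectly informed one on some network, while no population with levels in $[1,d+1]$ is worse off on a serially linearly independent network.

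**Index Terms:** Network routing, uncertainty, heterogeneous users, price of anarchy.

## I. Introduction

Drivers who share a road rarely agree on how costly its congestion is. Sekar, Zheng, Ratliff and Zhang [1] model this by letting a user of *uncertainty level* $r$ perceive the edge cost $a_ez+b_e$ as $ra_ez+b_e$. They prove that if all levels lie in $[r_{\min},r_{\max}]$ and $r_{\max}^2<4r_{\min}$, then the price of anarchy on every network is at most

$$\frac{4}{4r_{\min}-r_{\max}^2}.\tag{1}$$

Without uncertainty this is the classical value $4/3$ [2].

The bound (1) sees only the two most extreme users. It says nothing about a population in which some users have level $1$ and the others have level $2$, although either group alone has price of anarchy at most $4/3$. A sharper function of $r_{\min}$ and $r_{\max}$ would still not distinguish a few very cautious users from a majority of them. We therefore ask two questions: (i) *what is the price of anarchy of a given distribution of levels*, and (ii) *which distributions are guaranteed not to increase congestion?*

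### A. Contributions

Our main result, Theorem 1, answers the first question on general directed networks. For affine costs and a distribution $\mu$ with continuous distribution function $F$, it reads

$$\mathrm{PoA}(\mu)=\inf_{\kappa>1}\max\left\{\sup_{t>0}\frac{h_\kappa(t)}{t},\ \frac{\big(\sup_{t>0}h_\kappa(t)\big)^2}{4(\kappa-1)}\right\},\qquad h_\kappa(t)=\kappa F(t)+t(1-F(t)).$$

The theorem also allows atoms, different distributions for different commodities, and any class of continuous nondecreasing congestion functions that vanish only at zero and is closed under rescaling. It has the following consequences.

- (a) For costs $az^d+b$, it implies (1) and its degree-$d$ version, and it strictly improves them whenever $r_{\min}<r_{\max}$. It also gives a necessary and sufficient condition for a finite price of anarchy (Corollaries 1 and 2).
- (b) For affine costs, if all levels are at least $1$ and each commodity has mean level at most $m$, the price of anarchy is exactly $\big(m+1+2\sqrt{m^2-m+1}\big)/3$ (Corollary 3).
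- (c) For affine costs, if a fraction $\alpha$ of each commodity has level $2$ and the rest has level $1$, it is exactly $\big(2+\alpha-\alpha^2+2\sqrt{1+\alpha-\alpha^3}\big)/(3+\alpha)$ (Corollary 4).

For the second question we take one commodity and costs $az^d+b$.

- (d) Uncertainty is harmless on every network only if all users have the same level, and that level lies in $[1,d+1]$ (Theorem 2). This is the converse of the guarantee in [1, Theorem 1 and Proposition 2].
- (e) On serially linearly independent networks, every distribution on $[1,d+1]$ is harmless (Theorem 3). In [1, Theorem 4] this was shown for $d=1$ and two levels, one of which equals $1$.

### B. Comparison with Earlier Work

For costs $az^d+b$, level $1+\beta d$ is equivalent to altruism $\beta$, and to sensitivity $\beta$ under marginal-cost tolls. Tight bounds for homogeneous populations appear in the work of Chen and Kempe [3] and Meir and Parkes [4].

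The bounds we know of for heterogeneous populations either depend on the topology or use only the extreme levels. Chen and Kempe treat arbitrary distributions of altruism on parallel links. Brown and Marden [5] find the exact worst case on parallel networks for an interval of sensitivities. Meir and Parkes give one bound in terms of the average bias and a width parameter of the network, and another in terms of the largest bias. Kleer and Schäfer [6] obtain distribution-dependent bounds on series-parallel networks in a model of bounded path deviations. Theorem 1 uses the whole distribution, holds on every network, and is tight for each distribution.

On the second question, Brown and Marden [5] exhibit particular two-type populations that are harmed by marginal-cost tolls. They also show that conservatively scaled tolls do no harm on parallel networks or on series connections of them. Hill and Brown [7] study selfish and fully altruistic users on series-parallel networks; we discuss their statement in Section IV-C. Cole, Lianeas and Nikolova [8] ask a related question with a different benchmark, the homogeneous population of average type.

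Several of our tools are adapted from elsewhere. The lower envelope of path costs is standard in bicriterion traffic assignment [9], and its decomposition into thresholds is the posted-price decomposition of mechanism design [10]. The last step of our upper bound is a smoothness inequality as in [11]. Building a lower bound from two binding constraints follows Roughgarden [12]. Our single-commodity networks generalize the Braess network with a bypass used in [5, Example 1].

### C. Organization

Section II sets up the model and Section III proves the formula. Section IV compares equilibria with and without uncertainty. Section V evaluates the formula in two cases, and Section VI concludes. The three lemmas are proved in the Appendix.

## II. Model and Preliminaries

The network is a finite directed multigraph. At load $z$, edge $e$ has true cost

$$C_e(z)=g_e(z)+b_e,\qquad b_e\ge0,\quad g_e\in\mathcal C\cup\{0\}.$$

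Here $\mathcal C$ is a nonempty class of continuous nondecreasing functions with $g(0)=0$ and $g(z)>0$ for $z>0$. We assume that $\mathcal C$ is *closed under rescaling*: if $g\in\mathcal C$ and $a,c>0$, then $z\mapsto ag(cz)$ belongs to $\mathcal C$. Write $\mathcal C_1=\{g\in\mathcal C:g(1)=1\}$. The class $\{az^d:a>0\}$, for a fixed $d\ge1$, gives the *shifted monomials of degree $d$*. The case $d=1$ gives affine costs.

There are finitely many commodities. Commodity $\theta$ has an origin, a destination, a positive demand, and a probability distribution $\mu_\theta$ of levels on $(0,\infty)$. Its set $\mathcal P_\theta$ of simple origin–destination paths is nonempty. Finitely supported distributions give the model of [1].

A flow $x$ assigns to each commodity and each level a probability distribution on $\mathcal P_\theta$, measurably in the level. It induces path flows $x_p^\theta$ and edge loads $x_e$. For a path $p$, put

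$$A_p=\sum_{e\in p}g_e(x_e),\qquad B_p=\sum_{e\in p}b_e.$$

The true cost of $p$ is $C_p(x)=A_p+B_p$, and a user of level $r$ perceives it as $rA_p+B_p$.

### A. Nash Equilibrium Concept

**Definition 1 (Nash Equilibrium).** A flow is a Nash equilibrium if, for each $\theta$ and $\mu_\theta$-almost every $r$, users of level $r$ use only paths that minimize $rA_p+B_p$ over $\mathcal P_\theta$.

We write $x^1$ for an equilibrium of the same instance with every level set to $1$. Such equilibria exist, and they all have the same social cost [2].

### B. Social Cost and Price of Anarchy

The social cost of a flow is $C(x)=\sum_ex_eC_e(x_e)$.

**Definition 2 (Price of Anarchy).** Let $\mathcal M$ be a nonempty set of distributions. Then $\mathrm{PoA}(\mathcal M)$ is the supremum of $C(x)/C(y)$ over all instances with every $\mu_\theta\in\mathcal M$, all equilibria $x$, and all flows $y$ with $C(y)>0$. We write $\mathrm{PoA}(\mu)$ when $\mathcal M=\{\mu\}$.

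**Definition 3 (Split).** A *split* of $\mu$ is a pair $(t,q)$ with $t>0$ and $\mu((0,t))\le q\le\mu((0,t])$.

Thus the lowest fraction $q$ of the users have level at most $t$, and the others have level at least $t$. An atom at $t$ may be divided between the two groups.

## III. Main Results

For $\kappa\ge1$, define

$$G(\kappa)=\sup_{(t,q)}\frac{\kappa q+t(1-q)}{t},\qquad H(\kappa)=\sup_{(t,q)}\big(\kappa q+t(1-q)\big),$$

where $(t,q)$ ranges over all splits of all members of $\mathcal M$. Letting $t\to0$ and $t\to\infty$ shows that $G(\kappa)\ge1$ and $H(\kappa)\ge\kappa$. The cost class enters through

$$J(\kappa)=\sup_{g\in\mathcal C_1,\ \eta>0}\frac{\eta H(\kappa)-(\kappa-1)}{\eta\,g(\eta)}.$$

Taking $\eta=1$ gives $J(\kappa)\ge1$. All three quantities may be infinite.

**Theorem 1 (Exact Price of Anarchy).** *For every class $\mathcal C$ as in Section II and every nonempty set $\mathcal M$ of distributions,*

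$$\mathrm{PoA}(\mathcal M)=\rho:=\inf_{\kappa\ge1}\max\{G(\kappa),J(\kappa)\}.$$

*If $\mathcal M=\{\mu\}$, the supremum in Definition 2 is unchanged when restricted to acyclic single-commodity instances.*

*Remark.* For shifted monomials of degree $d$, $\kappa>1$ and finite $H(\kappa)$, the supremum defining $J$ is attained at $\eta=(d+1)(\kappa-1)/(dH(\kappa))$. Hence $J(1)=\infty$ and

$$J(\kappa)=\frac{d^d\,H(\kappa)^{d+1}}{(d+1)^{d+1}(\kappa-1)^d}\qquad(\kappa>1).\tag{2}$$

### A. An Upper Bound for Every Network

The proof of (1) compares each user only with that user's route in the optimum. Users of the same commodity can also take one another's routes, and this constrains how costs vary with the level. The following lemma, proved in Appendix A, combines these constraints into one inequality.

**Lemma 1.** *Let $x$ be an equilibrium and let $G(\kappa)$ and $H(\kappa)$ be finite. Let $\bar A$ and $\bar B$ be the averages of $A_p$ and $B_p$ over the users of commodity $\theta$. Then every $p'\in\mathcal P_\theta$ satisfies*

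$$\kappa\bar A+\bar B\le H(\kappa)A_{p'}+G(\kappa)B_{p'}.$$

*Proof of the upper bound in Theorem 1.* Fix $\kappa$ for which $G=G(\kappa)$ and $J=J(\kappa)$ are finite. Then $H=H(\kappa)$ is finite too. Let $y$ be any flow. Multiply the inequality of Lemma 1 by $y^\theta_{p'}$ and sum over paths and commodities:

$$\kappa\sum_ex_eg_e(x_e)+\sum_eb_ex_e\le H\sum_ey_eg_e(x_e)+G\sum_eb_ey_e.\tag{3}$$

On every edge,

$$Hy_eg_e(x_e)\le(\kappa-1)x_eg_e(x_e)+Jy_eg_e(y_e).\tag{4}$$

Indeed, the left side vanishes if $g_e=0$, $x_e=0$ or $y_e=0$. Otherwise (4) follows from the definition of $J$ with $g(z)=g_e(x_ez)/g_e(x_e)$ and $\eta=y_e/x_e$. Substituting (4) into (3) gives $C(x)\le\max\{G,J\}\,C(y)$. ∎

### B. Tightness for Every Distribution

We first write $\max\{G,J\}$ as a supremum of affine functions. A *constant piece* is a split $(t,q)$ of a member of $\mathcal M$. A *congestible piece* is such a split together with $g\in\mathcal C_1$ and $\eta>0$. To each piece attach the numbers

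$$c=q+t(1-q),\qquad (v,\sigma)=\begin{cases}(t,\ q)&\text{for a constant piece,}\\ (g(\eta),\ q-1/\eta)&\text{for a congestible piece.}\end{cases}$$

Then for $u\ge0$,

$$\max\{G(1+u),J(1+u)\}=\sup_{\text{pieces}}\frac{c+u\sigma}{v}.\tag{5}$$

The next lemma is proved in Appendix B.

**Lemma 2.** *If $1\le\rho'<\rho$, there are two pieces, possibly equal, and positive integers $n_1,n_2$ such that*

$$n_1\sigma_1+n_2\sigma_2\ge0,\qquad n_1c_1+n_2c_2>\rho'(n_1v_1+n_2v_2).\tag{6}$$

*Proof of the lower bounds in Theorem 1.* A single edge gives ratio $1$, so assume $\rho>1$. Fix $\rho'\in[1,\rho)$ and take the pieces from Lemma 2. It suffices to build an instance with an equilibrium $x$ and a flow $y$ such that

$$C(x)=n_1c_1+n_2c_2,\qquad 0<C(y)\le n_1v_1+n_2v_2.\tag{7}$$

*Step 1: bundles.* Let $I\subseteq\{1,2\}$ index the congestible pieces, and put

$$X=n_1q_1+n_2q_2,\qquad Y=\sum_{i\in I}n_i,\qquad W=X-\sum_{i\in I}\frac{n_i}{\eta_i}.$$

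The first inequality in (6) says that $W\ge0$. Also $X>0$, since otherwise $I=\emptyset$ and $c_i=t_i=v_i$, contrary to the second inequality.

A *bundle of scale $N$* is the following set of parallel edges. For each $i\in I$ it has an edge of cost $g_i(N\eta_iz/n_i)$. If $W>0$ it also has an edge of cost $g_0(Nz/W)$, for an arbitrary $g_0\in\mathcal C_1$. A bundle has two properties.

- (B1) A load of $X/N$ can be divided so that every edge costs exactly $1$. Put $n_i/(N\eta_i)$ on edge $i$ and $W/N$ on the extra edge.
- (B2) A load of $Y/N$ can be carried at total cost $\frac1N\sum_{i\in I}n_iv_i$. Put $n_i/N$ on edge $i$.

*Step 2: two commodities.* Take one bundle of scale $1$ ending at a common destination. Commodity $i\in\{1,2\}$ has demand $n_i$ and a distribution in $\mathcal M$ of which $(t_i,q_i)$ is a split. It has its own origin, with a zero-cost edge to the entrance of the bundle and an edge of constant cost $t_i$ to the destination.

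In $x$, the lowest fraction $q_i$ of commodity $i$ uses the bundle, divided as in (B1), and the rest uses the constant edge. A user of level $r$ compares $r$ with $t_i$, so $x$ is an equilibrium. In $y$, commodity $i$ uses the bundle as in (B2) if $i\in I$, and its constant edge otherwise. Then (7) holds, which proves $\mathrm{PoA}(\mathcal M)=\rho$.

*Step 3: a single-commodity network.* Now let $\mathcal M=\{\mu\}$. For two splits of one distribution, $t_1<t_2$ implies $q_1\le q_2$. We may therefore number the pieces so that $t_1\le t_2$ and $q_1\le q_2$. Put

$$k=n_1+n_2,\qquad j=n_2,\qquad N=kj.$$

Take an origin, a destination, unit demand, and $N$ disjoint bundles of scale $N$, numbered $0,\dots,N-1$. Give each node a label in $\mathbb Z^2$:

| Node | Label |
|---|---|
| origin | $(0,0)$ |
| entrance of bundle $a$ | $(\lfloor a/j\rfloor,\ \lfloor a/k\rfloor)$ |
| exit of bundle $a$ | $(\lfloor a/j\rfloor+1,\ \lfloor a/k\rfloor+1)$ |
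| destination | $(k,j)$ |

From the origin and from each exit, draw a *connector* to every entrance or destination whose first coordinate is no smaller and whose second coordinate is no larger. A connector has constant cost equal to $t_1$ times the increase in the first coordinate. Finally, add a *bypass* edge from origin to destination of constant cost $n_1t_1+n_2t_2$.

The network is acyclic. The first coordinate never decreases, it increases across each bundle, and any cycle would have to cross a bundle.

Consider a path other than the bypass that crosses $h$ bundles. The first coordinate shows that $h\le k$ and that the path has constant cost exactly $t_1(k-h)$. The second coordinate increases only across bundles, so $h\ge j$.

We use two families of paths.

- For $0\le a<j$, a *long path* crosses the $k$ bundles $a,\ a+j,\ \dots,\ a+(k-1)j$.
- For $0\le a<k$, a *short path* crosses the $j$ bundles $a,\ a+k,\ \dots,\ a+(j-1)k$.

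The required connectors exist in both cases. The first index is less than $k$, so its entrance has second coordinate $0$. Successive indices differ by a number in $[j,k]$, so $\lfloor\cdot/j\rfloor$ rises by at least one and $\lfloor\cdot/k\rfloor$ by at most one. The last index is at least $N-k$, so its exit has second coordinate $j$ and first coordinate at most $k$.

Each family crosses every bundle exactly once. Hence a mass $z$ spread evenly over the long paths puts load $zk/N$ on every bundle. Spread evenly over the short paths, it puts load $zj/N$ on every bundle.

*Step 4: the equilibrium.* Spread the lowest fraction $q_1$ of the users evenly over the long paths and the next $q_2-q_1$ evenly over the short paths. Send the rest over the bypass. Every bundle carries $(q_1k+(q_2-q_1)j)/N=X/N$, which we divide as in (B1).

A path crossing $h$ bundles is now perceived as $rh+t_1(k-h)$. This is affine in $h\in[j,k]$, so a long path, a short path or the bypass is always a best response. Their perceived costs are, respectively,

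$$n_1r+n_2r,\qquad n_1t_1+n_2r,\qquad n_1t_1+n_2t_2.$$

The first is smallest for $r\le t_1$, the second for $t_1\le r\le t_2$, and the third for $r\ge t_2$. So this flow $x$ is an equilibrium, and

$$C(x)=q_1(n_1+n_2)+(q_2-q_1)(n_1t_1+n_2)+(1-q_2)(n_1t_1+n_2t_2)=n_1c_1+n_2c_2.$$

*Step 5: the comparison flow.* Choose $y$ as follows, always spreading flow evenly within a family.

| $I$ | Flow $y$ | Total constant cost |
|---|---|---|
| $\{1,2\}$ | all on long paths | $0$ |
| $\{2\}$ | all on short paths | $n_1t_1$ |
| $\{1\}$ | $n_1/k$ on long paths, the rest on the bypass | $\frac{n_2}{k}(n_1t_1+n_2t_2)\le n_2t_2$ |
| $\emptyset$ | all on the bypass | $n_1t_1+n_2t_2$ |

In each case every bundle carries $Y/N$, and the constant cost is at most $\sum_{i\notin I}n_iv_i$. By (B2), the $N$ bundles together cost $\sum_{i\in I}n_iv_i$. This gives (7) and completes the proof of Theorem 1. ∎

### C. Consequences for Shifted Monomial Costs

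For degree $d$, the bound of [1, Theorem 2 and Proposition 3] is

$$\rho_0=\Big(r_{\min}-d\big(\tfrac{r_{\max}}{d+1}\big)^{(d+1)/d}\Big)^{-1},$$

provided that the expression in parentheses is positive. For $d=1$ this is (1).

**Corollary 1.** *Consider shifted monomials of degree $d$, and let $\mathcal M$ consist of distributions on $[r_{\min},r_{\max}]$. Whenever the bound $\rho_0$ applies, $\rho\le\rho_0$. The inequality is strict if $r_{\min}<r_{\max}$.*

*Proof.* Splits with $t<r_{\min}$ have $q=0$, and splits with $t>r_{\max}$ have $q=1$. Hence

$$G(\kappa)\le\max\{1,\kappa/r_{\min}\},\qquad H(\kappa)\le\max\{\kappa,r_{\max}\}.$$

The function $r-d(r/(d+1))^{(d+1)/d}$ has maximum $1$, attained at $r=d+1$. So $\rho_0\ge1$, strictly if $r_{\min}<r_{\max}$.

Take $\kappa=\rho_0r_{\min}$, so that $\kappa-1=\rho_0d\,(r_{\max}/(d+1))^{(d+1)/d}$. Then $G(\kappa)\le\rho_0$, and (2) gives

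$$J(\kappa)\le\rho_0\left(\frac{\max\{\rho_0r_{\min},r_{\max}\}}{\rho_0r_{\max}}\right)^{d+1}\le\rho_0.$$

If $r_{\min}<r_{\max}$, the last inequality is strict. A slightly smaller $\kappa$ then puts both upper bounds below $\rho_0$. ∎

**Corollary 2.** *For shifted monomials of degree $d$, $\mathrm{PoA}(\mu)$ is finite if and only if both*

$$R=\sup_{t>0}t\,\mu([t,\infty))\qquad\text{and}\qquad S=\sup_{t>0}\frac{\mu((0,t])}{t}$$

*are finite.*

*Proof.* We have $R\le H(\kappa)\le\kappa+R$ and $\kappa S\le G(\kappa)\le1+\kappa S$. Apply Theorem 1 and (2). ∎

By Markov's inequality, the condition holds whenever $r$ and $1/r$ have finite means. Log-normal levels, for example, have a finite price of anarchy.

## IV. The Effect of Heterogeneity on Congestion

We now compare an equilibrium with $x^1$ on the same instance. Throughout this section there is one commodity, and costs are shifted monomials of degree $d$.

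### A. Populations for Which Uncertainty Never Hurts

If all users have the same level $r\in[1,d+1]$, then $C(x)\le C(x^1)$ on every network [1, Theorem 1 and Proposition 2]. No other population has this property.

**Theorem 2.** *Suppose $\mu$ is not a point mass at a level in $[1,d+1]$. Then some single-commodity instance with distribution $\mu$, shifted monomial costs of degree $d$ and at most six nodes has an equilibrium $x$ with $C(x)>C(x^1)$.*

*Proof.* All demands below equal $1$. First let $\mu$ be a point mass at $r$, and take two parallel edges with costs $z^d$ and $b$.

- If $r<1$, set $b=r$. Then $C(x)=1>r=C(x^1)$.
- If $r>d+1$, set $b=rw^d>1$ with $w$ slightly below $1$. Then $C(x^1)=1$ and $C(x)=w^{d+1}+rw^d(1-w)$. At $w=1$ this expression equals $1$ and has derivative $d+1-r<0$, so $C(x)>1$.

Now suppose $\mu$ is not a point mass. For small $q\in(0,\frac12)$, its $q$-quantile $s$ is less than its $(1-q)$-quantile $t$. The pairs $(s,q)$ and $(t,1-q)$ are splits.

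Let $K$ be large. The origin has a top edge and a bottom edge leading to two new nodes. The destination has a top edge and a bottom edge coming from two further nodes. Top edges cost $(K+1)(2z)^d$ and bottom edges cost $K(2z)^d$. Four constant edges join the first pair of nodes to the second. Top-to-top costs $0$, bottom-to-bottom costs $s+t$, and each of the two crossing edges costs $s$.

In $x$, the lowest fraction $q$ of the users takes the top path, the highest fraction $q$ takes the bottom path, and the rest divides evenly between the crossing paths. All four nonconstant edges carry $\frac12$. The top, crossing and bottom paths are perceived as $2Kr$ plus $2r$, $r+s$ and $s+t$, respectively. So $x$ is an equilibrium, and

$$C(x)=2K+1+s+q(t-s).$$

To find $x^1$, let $\Delta$ be the point of $[s,t]$ nearest to $1$. For large $K$ there is a unique $\delta\in(-1,1)$ with

$$(K+1)(1+\delta)^d-K(1-\delta)^d=\Delta.$$

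It has the sign of $\Delta-1$ and is $O(1/K)$. Send mass $|\delta|$ along the top path if $\delta>0$, and along the bottom path if $\delta<0$. Divide the rest evenly between the crossing paths. Top edges then carry $(1+\delta)/2$ and bottom edges carry $(1-\delta)/2$.

The top path costs $\Delta-s\ge0$ more than a crossing path, and this difference is zero if $\delta>0$. The bottom path costs $t-\Delta\ge0$ more, and this difference is zero if $\delta<0$. So the flow is an equilibrium without uncertainty, and

$$C(x^1)=(K+1)(1+\delta)^d+K(1-\delta)^d+s=2K+1+s+O(1/K).$$

For large $K$ this is less than $C(x)$. ∎

### B. Networks on Which Moderate Caution Never Hurts

A network is *linearly independent* if it can be built from single edges by parallel composition and by attaching a single edge in series [13]. It is *serially linearly independent* (SLI) if it is a series composition of such networks.

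The next lemma extends the idea of [1, Lemma 3] from cheapest paths to all level sets of the path costs. It is proved in Appendix C.

**Lemma 3.** *Let $x$ be any flow on a linearly independent network with continuous nondecreasing costs. Number the paths $1,\dots,n$ so that $C_1(x)\ge\dots\ge C_n(x)$. Then some equilibrium $y$ without uncertainty satisfies $\sum_{i\le l}(x_i-y_i)\ge0$ for every $l$.*

**Theorem 3.** *Consider a single-commodity SLI network with shifted monomial costs of degree $d$, and any distribution $\mu$ on $[1,d+1]$. Then every equilibrium $x$ satisfies $C(x)\le C(x^1)$.*

*Proof.* An equilibrium restricts to an equilibrium on each block of a series composition, and social costs add over the blocks. So assume that the network is linearly independent.

Let $M_p=(d+1)A_p+B_p$ be the marginal cost of path $p$ at $x$. Number the paths by nonincreasing $C_p(x)$, breaking ties by nondecreasing $M_p$, and take $y$ from Lemma 3.

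We claim that $M_l\ge M_i$ whenever $x_i>0$ and $l>i$. If $C_l(x)=C_i(x)$, this is the tie-breaking rule. Otherwise $C_l(x)<C_i(x)$. Each user's perceived cost is a convex combination of the true and marginal costs. So if also $M_l<M_i$, every user would strictly prefer path $l$ to path $i$, which contradicts $x_i>0$.

Put $\phi_i=\min_{l\ge i}M_l$. This sequence is nondecreasing, and $\phi_i\le M_i$ with equality when $x_i>0$. Convexity of $C$ and summation by parts give

$$C(x)-C(y)\le\sum_iM_i(x_i-y_i)\le\sum_i\phi_i(x_i-y_i)=\sum_{l<n}(\phi_l-\phi_{l+1})\sum_{i\le l}(x_i-y_i)\le0.$$

Since $C(y)=C(x^1)$, the theorem follows. ∎

### C. A Negative Example

The preprint [7] states that a mixture of selfish and fully altruistic users does no worse than a selfish population on any series-parallel network in which all paths are available. The following example shows that this does not hold in general, so Theorem 3 does not extend to that class. The graph is the one proposed for this purpose in [1], with different costs.

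There is a direct edge of cost $z+54$ and a route with two stages. The first stage has parallel edges of costs $z$ and $20$. The second has parallel edges of costs $6z$ and $6z+54$. There are $26$ units of level $1$ and one unit of level $2$.

Send $16$ units of level $1$ over the direct edge and $10$ over the edges $z$ and $6z$. These users all pay $70$, the minimum true cost. Send the unit of level $2$ over the edges $20$ and $6z+54$. It pays $80$ and perceives $86$, its minimum perceived cost. This equilibrium has social cost $1900$. Without uncertainty the two-stage route carries $10.8$, every user pays $70.2$, and the social cost is $1895.4$.

## V. Case Studies

We evaluate Theorem 1 for affine costs. With $u=\kappa-1$, formula (2) becomes $J=H^2/(4u)$.

### A. Cautious Users with a Known Mean

**Corollary 3.** *Let $m\ge1$, and let $\mathcal M$ be the set of distributions on $[1,\infty)$ with mean at most $m$. For affine costs,*

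$$\mathrm{PoA}(\mathcal M)=\frac{m+1+2\sqrt{m^2-m+1}}{3}\le m+\frac13.$$

*The value is approached by single-commodity instances with at most two levels.*

*Proof.* Since all levels are at least $1$, we have $G(\kappa)\le\kappa$. A split with $t\le\kappa$ has $\kappa q+t(1-q)\le\kappa$. For $t>\kappa$, Markov's inequality gives

$$\kappa q+t(1-q)\le\kappa+(t-1)\mu([t,\infty))\le\kappa+m-1.$$

Hence

$$\rho\le\min_{u>0}\max\Big\{1+u,\ \frac{(u+m)^2}{4u}\Big\}.$$

The first term increases. On $(0,m]$ the second decreases from $\infty$ to $m<1+m$. So the minimum is at their crossing, where $3u^2+(4-2m)u=m^2$, and this gives the stated value.

Conversely, put mass $1-\varepsilon$ at level $1$ and mass $\varepsilon$ at level $t=1+(m-1)/\varepsilon$. The splits $(1,1-\varepsilon)$ and $(t,1-\varepsilon)$ give $G\ge(1-\varepsilon)\kappa$ and $H\ge(1-\varepsilon)(\kappa+m-1)$. By Theorem 1, the single-commodity price of anarchy of this distribution is at least $(1-\varepsilon)^2$ times the stated value. ∎

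### B. A Fraction of Cautious Users

A population consisting entirely of level $2$ routes optimally [1, Corollary 1]. We now determine the worst case when only part of it has that level.

**Corollary 4.** *Let $\mu_\alpha$ put mass $1-\alpha$ at level $1$ and mass $\alpha$ at level $2$. For affine costs,*

$$\mathrm{PoA}(\mu_\alpha)=\frac{2+\alpha-\alpha^2+2\sqrt{1+\alpha-\alpha^3}}{3+\alpha}.$$

*This exceeds $4/3$ exactly when $0<\alpha<(\sqrt{57}-5)/6\approx0.425$.*

*Proof.* For $0<u\le1$, the suprema defining $G$ and $H$ are attained at the splits $(1,1-\alpha)$ and $(2,1-\alpha)$, respectively. Thus $G=1+(1-\alpha)u$ and $H=G+\alpha$.

On this range $J$ decreases from $\infty$ to $1$, while $G\ge1$ is nondecreasing for all $u\ge0$. The infimum is therefore attained where $G=J$. Multiplying $(G+\alpha)^2=4uG$ by $1-\alpha$ shows that $\rho$ is the positive root of

$$Q(z)=4z(z-1)-(1-\alpha)(z+\alpha)^2,$$

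which is the stated value. It exceeds $4/3$ exactly when $Q(4/3)=\alpha\big(\alpha^2+\frac53\alpha-\frac89\big)$ is negative. ∎

On parallel links, the bound of Chen and Kempe [3] for this population is $4/(3+\alpha)$. Corollary 4 shows that it cannot be extended to general single-commodity networks for any $\alpha\in(0,1)$.

A small network already exceeds $4/3$. Take the Braess network with unit demand, two edges of cost $4z/3$, two edges of cost $1$ and a zero-cost crossing edge, and add a bypass of cost $3$. For $\alpha=\frac14$, sending level $1$ along the zigzag path and level $2$ along the bypass is an equilibrium of cost $9/4$. Dividing all traffic evenly between the two outer paths costs $5/3$, so the ratio is $27/20$.

## VI. Conclusions and Future Work

For a given cost class, the price of anarchy under multiplicative uncertainty depends on the population only through the two functions $G$ and $H$. For shifted monomials, it is finite under tail conditions alone. On a single instance, however, any heterogeneity can make uncertainty harmful, while the SLI topology excludes harm for all levels in $[1,d+1]$.

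Three questions are left open. The first is the exact price of anarchy of a distribution on series-parallel networks, since our single-commodity networks are not series-parallel. The second is the worst value of $C(x)/C(x^1)$ for a given distribution, which Theorem 1 only bounds from above. The third is the case in which a user's level varies from edge to edge.

## Appendix

### A. Proof of Lemma 1

Let $L(r)=\min_{p\in\mathcal P_\theta}(rA_p+B_p)$ for $r\ge0$. This function is nonnegative, nondecreasing, concave and piecewise linear. Hence

$$L(r)=B_0+A_\infty r+\sum_i\delta_i\min\{r,t_i\},$$

where $B_0,A_\infty\ge0$, the $t_i>0$ are its finitely many breakpoints, and $\delta_i>0$ is the drop in slope at $t_i$.

Consider a user of level $r>0$ on a best path $p$. The line $r'\mapsto r'A_p+B_p$ lies above $L$ and touches it at $r$. So $A_p$ lies between the one-sided derivatives of $L$ at $r$, which means that

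$$A_p=A_\infty+\sum_i\delta_iz_i,$$

with $z_i=1$ if $r<t_i$, $z_i=0$ if $r>t_i$, and $z_i\in[0,1]$ if $r=t_i$. In all three cases $\min\{r,t_i\}-rz_i=t_i(1-z_i)$. Therefore

$$B_p=L(r)-rA_p=B_0+\sum_i\delta_it_i(1-z_i).$$

Let $q_i$ be the average of $z_i$ over the users of the commodity. Then $(t_i,q_i)$ is a split of $\mu_\theta$. Write $G=G(\kappa)\ge1$ and $H=H(\kappa)\ge\kappa$. We obtain

$$\begin{aligned}\kappa\bar A+\bar B&=B_0+\kappa A_\infty+\sum_i\delta_i\big(\kappa q_i+t_i(1-q_i)\big)\\&\le GB_0+HA_\infty+\sum_i\delta_i\min\{H,Gt_i\}\\&=G\,L(H/G)\ \le\ HA_{p'}+GB_{p'}.\qquad∎\end{aligned}$$

### B. Proof of Lemma 2

To each piece associate the closed, possibly empty, interval $\{u\ge0:c+u\sigma\le\rho'v\}$. By (5) and $\rho'<\rho$, these intervals have no common point. The interval of a constant piece with $q>0$ is bounded, so by compactness finitely many of them have no common point. Since they are intervals, either one of them is empty or two nonempty ones are disjoint.

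If the interval of a piece is empty, then $c>\rho'v$ and $\sigma\ge0$. Take this piece twice, with $n_1=n_2=1$.

Otherwise the two disjoint intervals have the form $[0,u_1]$ and $[u_2,\infty)$, where $u_1<u_2$, $\sigma_1>0>\sigma_2$, and $c_i-\rho'v_i=-u_i\sigma_i$. Choose positive integers $n_1,n_2$ such that $\xi=n_1\sigma_1/(n_2|\sigma_2|)$ satisfies $\xi\ge1$ and $\xi u_1<u_2$. Then $n_1\sigma_1+n_2\sigma_2\ge0$ and

$$\sum_in_i(c_i-\rho'v_i)=n_2|\sigma_2|\,(u_2-\xi u_1)>0.\qquad∎$$

### C. Proof of Lemma 3

We first prove a statement for strictly increasing real-valued costs. Write $|x|$ for the total mass of $x$.

**Claim.** *Let $x,y$ be nonnegative path flows, of any total masses, on a linearly independent network with strictly increasing costs. Suppose $C_p(y)\ge\lambda$ for all $p$, with equality when $y_p>0$. Let $U$ be a set of paths such that $C_p(x)\ge\tau$ on $U$ and $C_p(x)\le\tau$ outside $U$. Put $D=\sum_{p\in U}(x_p-y_p)$. Then:*

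1. *if $\tau\ge\lambda$, then $D\ge0$;*
2. *if $\tau\le\lambda$, then $D\ge|x|-|y|$.*

*Proof.* We use induction on the construction of the network.

*A single edge $e$.* Part 1 is immediate unless $U=\{e\}$ and $y_e>0$. In that case $C_e(x_e)\ge\tau\ge\lambda=C_e(y_e)$, so $x_e\ge y_e$. Part 2 is immediate unless $U=\emptyset$. In that case $C_e(x_e)\le\tau\le\lambda\le C_e(y_e)$, so $x_e\le y_e$.

*Parallel composition.* Apply the claim to both components with the same $\tau$ and $\lambda$, and add.

*An edge $e$ attached in series.* The hypotheses hold in the smaller network with $\tau'=\tau-C_e(|x|)$ and $\lambda'=\lambda-C_e(|y|)$, and $D$ is unchanged.

- Suppose $\tau\ge\lambda$. If $\tau'\ge\lambda'$, part 1 applies. Otherwise $|x|>|y|$, and part 2 gives $D\ge|x|-|y|>0$.
- Suppose $\tau\le\lambda$. If $\tau'\le\lambda'$, part 2 applies. Otherwise $|x|<|y|$, and part 1 gives $D\ge0>|x|-|y|$. ∎

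To prove the lemma, replace each cost by $C_e(z)+\varepsilon(z-x_e)$, with $\varepsilon>0$. The new costs are strictly increasing and agree with the old ones at $x$. Let $y^\varepsilon$ minimize the sum over edges of the integrals of the new costs, among flows of mass $|x|$. Its optimality conditions say that it is an equilibrium without uncertainty for the new costs.

Apply the claim with $U=\{1,\dots,l\}$ and $\tau=C_l(x)$. Since $|x|=|y^\varepsilon|$, either part gives $\sum_{i\le l}(x_i-y_i^\varepsilon)\ge0$. Any limit point $y$ of $y^\varepsilon$ as $\varepsilon\to0$ satisfies the same inequalities, and by continuity it is an equilibrium for the original costs. ∎
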